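# Thermodynamic Parallelism in Linear Devices: Polylogarithmic for Functions, Polynomial for Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffield et al. hypothesized that thermal noise lets one device with $d$ cells do the work of many deterministic ones. We determine how many, up to logarithms, for passive linear Langevin devices that have independent noise in each cell and run without feedback. Work is counted in matrix-vector products, and the readout may use the entire continuous trajectory. For functions of the coupling matrix there is almost no parallelism. Whatever the device estimates in time $T$ can be estimated from $T\,\mathrm{polylog}(dT)$ products that are as noisy as the device, with twice the error, about twice the failure probability, and unrestricted post-processing. For sampling and search the parallelism is real. For well-conditioned devices with entropy production rate at most $\sigma$, and $1\le T\le d$, reproducing the trajectory takes $\tilde\Theta(T^{4/5}d^{1/5}+T^{2/3}\sigma^{1/3})$ exact products in the worst case. This bound is attained by the task of finding a subspace on which a random quadratic form is negative.

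*Introduction.—*A network of noisy coupled oscillators stores functions of its coupling matrix in its fluctuations. This is the basis of thermodynamic algorithms for inverses, determinants and exponentials [1,2]. Duffield, Aifer, Crooks, Ahle and Coles [1] noticed that the correlation matrix of one noisy device obeys the same equation as $d$ noiseless devices running side by side. They named the effect *thermodynamic parallelism* and proposed it as a general source of thermodynamic advantage.

Their comparison does not decide the matter. Its deterministic baseline is probed with unit vectors, while a thermal state has squared norm of order $d$. Giving the probes the same norm removes the factor $d$. But a thermal trajectory spans all of $\mathbb R^d$ in any time interval, so a better readout or a different task might still reveal an advantage. To test the hypothesis one has to consider all readouts and all tasks.

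Here we do so for linear devices. The answer depends on the kind of task, as Table I shows.

**Table I.** Number of matrix-vector products that a run of unit duration is worth, at constant failure probability. Theorems 1 and 2 give the assumptions.

| Task | Products |
|---|---|
| Estimating any function of the matrix | $O(\log^5 d)$, even if noisy |
| Sampling, with detailed balance | $\tilde\Theta(d^{1/5})$ |
| Sampling, with entropy production rate $\sigma$ | $\tilde\Theta(d^{1/5}+\sigma^{1/3})$ |

Earlier limits on thermodynamic computing relate dissipation, time and accuracy in preparing a distribution [3]. In the query model, a single well-conditioned Gaussian vector costs $\Theta(\log d)$ products [4,5]. Block methods share work among several vectors but spend at least one product on each [6]. Path-space rejection sampling gives upper bounds of order $d^{1/3}$ and $d^{1/5}$ for a different problem, sampling with nonlinear underdamped dynamics [7]. We know of no earlier matching bounds for whole linear trajectories, and no earlier counterpart of Theorem 1.

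Below we state the results and explain their mechanism. Complete proofs are in the Supplemental Material.

*Devices and products.—*The device follows
$$dx=-Ax\,dt+dW,\qquad x(0)=0,\qquad 0\le t\le T,\tag{1}$$
where $W$ is standard Brownian motion in $\mathbb R^d$. We call $A$ *passive* if $\|A\|\le1$ and $A+A^\intercal\succeq0$. It need not be symmetric or invertible. Time spent equilibrating counts toward $T$. A *readout* is any measurable, possibly randomized, function of the path. It has no other access to $A$ and does not act back on the device.

The competitor is a randomized algorithm that chooses probes $v\in\mathbb R^d$ adaptively. An *exact product* returns $Av$ or $A^\intercal v$, as requested. A *noisy product* adds a fresh $\mathcal N[0,I]$ vector to the answer. It models an ordinary analog multiplier with the same noise level as the device. Only products are counted.

Equation (1) is the model used for matrix inversion in [1,2]. For exponentials, Ref. [1] uses noise with covariance proportional to $A+A^\intercal$. An ideal readout then recovers that matrix instantly from the quadratic variation. Section VII reduces the symmetric, well-conditioned case with white readout noise to Eq. (1).

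*Computing functions.—*Our first result applies to the exponential, the inverse and every other function of $A$.

**Theorem 1.** Let $\mathcal A$ be any family of passive $d\times d$ matrices. Let $T\ge1$, $0<\eta<1/2$ and $\ell=\log(2dT/\eta)$.

(a) Let $f$ map $\mathcal A$ into a finite-dimensional normed space. Suppose that some readout is within $\varepsilon$ of $f(A)$ with probability at least $1-\delta$, for every $A\in\mathcal A$. Then an algorithm using $O(T\ell^5)$ noisy products is within $2\varepsilon$ of $f(A)$ with probability at least $1-2\delta-\eta$, for every $A\in\mathcal A$.

(b) Suppose that each $A\in\mathcal A$ has a set of acceptable $\nu$-bit answers. For every readout there is an algorithm using $O(T(\ell+\nu/\eta^2)^5)$ noisy products whose success probability on each $A$ is at least that of the readout minus $\eta$.

In both cases every probe has mean squared norm $O(d+\max_{t\le T}\mathbb E|x(t)|^2)$.

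Thus the multiplier needs neither higher precision nor stronger signals than the device. The theorem makes no claim about the time needed to process the answers.

*Sampling and search.—*Let $\mathcal A_\sigma$ consist of the matrices with $\|A\|\le1$ and $A+A^\intercal\succeq I/2$ whose steady state produces entropy at rate at most $\sigma$, in units of $k_B$. The value $\sigma=0$ means detailed balance, and $\sigma=4d$ is no restriction.

**Theorem 2.** There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $1\le T\le d$, $0\le\sigma\le4d$ and $0<\eta\le1/4$. Let $\mathcal Q$ be the least number of exact products with which an algorithm can sample the path (1) within total variation distance $\eta$, for every $A\in\mathcal A_\sigma$. Then
$$c\,\mathcal P\le\mathcal Q\le C\,\mathcal P\log^3(d/\eta),\qquad \mathcal P=T^{4/5}d^{1/5}+T^{2/3}\sigma^{1/3}.\tag{2}$$

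The lower bound comes from a task that makes no reference to the device. A *negative subspace* of a symmetric matrix $S$ is one on which $v^\intercal Sv<0$ for all $v\ne0$.

**Theorem 3.** Let $S=(G+G^\intercal)/(10\sqrt{2d'})$, where $G$ is a $d'\times d'$ standard Gaussian matrix.

(a) An algorithm using fewer than $n$ exact products with $S$ finds an $n$-dimensional negative subspace with probability at most $1/2$.

(b) For an absolute constant $c>0$ and $1\le T\le cd'$, the devices
$$A_{\rm eq}=\tfrac12I+S,\qquad A_{\rm neq}=\tfrac12I+\begin{pmatrix}0&S\\-S&0\end{pmatrix}\tag{3}$$
find negative subspaces of dimension at least $cT^{4/5}d'^{1/5}$ and $cT^{2/3}d'^{1/3}$, respectively, with probability at least $0.98$. The readout is a fixed bank of linear filters.

These dimensions are optimal up to logarithms. By Theorems 2 and 3(a), a device in $\mathcal A_\sigma$ whose products cost $O(1)$ products with $S$ cannot exceed dimension $O(\mathcal P\log^3d)$ with probability $0.9$, whatever the readout.

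*Thermodynamic parallelism.—*The exponents have a simple origin. Write $J=(A-A^\intercal)/2$. The component of $dx$ at frequency $k$ is nearly white noise. Its covariance has one correction of order $J/k$ and another of order $A^\intercal A/k^2$.

Collect $n\approx Tk$ such components as the columns of a matrix $Y$. A correction $-\epsilon S$ shifts all the eigenvalues of $Y^\intercal SY$ by about $-\epsilon d$, while their random spread is about $\sqrt{nd}$. For $\epsilon=k^{-2}$ the shift dominates up to $n\approx T^{4/5}d^{1/5}$. Breaking detailed balance allows $\epsilon=k^{-1}$, which gives the second term of Eq. (2).

Functions cannot profit from these many weak components. We show that, for any prior on $A$, the joint law of $A$ and a few posterior samples depends on the strengths of the components only through logarithmically many power sums, up to a negligible error. Infinitely many weak components can therefore be traded for a few stronger ones. The proof uses Gaussian interpolation with replicas, in the style of spin-glass theory [8]. The gap between Theorems 1 and 2 is analogous to that between less noisy and degraded channels [9].

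*Complexity.—*The upper bound in Eq. (2) must produce many more vectors than it uses products. Its basic step is to sample a matrix $M$ plus standard Gaussian noise. The sketch $Mvv^\intercal$, with $v$ Gaussian, has the right mean but leaves a detectable error. We remove this error by letting the probe move:
$$\dot Y=Mvv^\intercal,\qquad \dot v=-M^\intercal(Y-tM)v.\tag{4}$$
This flow preserves the standard Gaussian density of $(Y-tM,v)$, and evaluating it takes two products. It resembles the Nosé–Hoover thermostat [10], which has been used to absorb stochastic gradient noise [11], and $v$ plays the role of a pseudofermion [12].

*Discussion.—*For the devices considered here, the hypothesis of Ref. [1] fails for matrix functions and holds, with smaller exponents, for sampling and search. Thermodynamic hardware may still outrun a digital processor, which spends order $d^2$ operations on a dense product. But the information it gathers about a function is also available to an ordinary analog multiplier, at polylogarithmic overhead. A polynomial saving in products requires a task with long answers, many of them acceptable.

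Feedback and nonlinear forces are not covered. We also leave open the optimal logarithmic factors, and whether the post-processing in Theorem 1 can be made efficient whenever the readout is.

---

# Supplemental Material

## I. Overview

The sections below treat:

- The trajectory as an array of modes
- Gaussian vectors from noisy iterations
- Computing functions (Theorem 1)
- Simulating the trajectory (upper bound of Theorem 2)
- Negative subspaces (Theorem 3 and lower bound of Theorem 2)
- Correlated noise

Constants $c,C$ are absolute. Throughout, $L\ge C\ell$ is an integer, with $C$ so large that $2^{-L/4}$ times any of the fixed polynomials in $d,T,1/\eta,L$ that occur is at most $\eta$. We prove the upper bounds with errors $O(\eta)$, which suffices after rescaling $\eta$. We use three standard facts.

**(F1)** If $\Sigma\succeq cI$, the total variation (TV) distance between $\mathcal N[\mu,\Sigma]$ and $\mathcal N[\mu',\Sigma']$ is at most $C(|\mu-\mu'|+\|\Sigma-\Sigma'\|_F)$. This follows from Pinsker's inequality, and extends to Gaussian sequences through their finite marginals.

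**(F2)** If $G$ is standard Gaussian with $n$ columns, then $\|XG\|\le\|X\|_F+\|X\|(\sqrt n+u)$ except with probability $e^{-u^2/2}$ [13]. By Anderson's inequality, the bound multiplied by $\alpha$ holds for any centered Gaussian matrix whose covariance operator is at most $\alpha^2I$.

**(F3)** (Minimax theorem [14].) Consider a family of densities on a Euclidean space indexed by $A$, a compact metric action space, and bounded losses that are lower semicontinuous in the action. Let $\psi(A)$ be any real function. Suppose that for each finitely supported prior some randomized rule has average risk at most the average of $\psi$. Then one randomized rule has risk at most $\psi(A)$ for every $A$.

## II. The Trajectory as an Array of Modes

Divide $[0,T]$ into $m$ intervals of length $h=T/m$. Let $\phi_{j,k}$ be the $L^2$-normalized Legendre polynomial of degree $k$ on interval $j$, as in polynomial expansions of Brownian motion [15]. Put
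$$\xi_{j,k}=\int\phi_{j,k}\,dx,\qquad w_{j,k}=\int\phi_{j,k}\,dW.$$
The $w_{j,k}$ are independent standard Gaussian vectors. The array $\xi$ and the path determine each other.

Let $V$ be the matrix of the operator $\phi\mapsto\int_0^t\phi$ in this basis. Equation (1) becomes
$$B\xi=w,\qquad B=I+A\otimes V.\tag{S1}$$
The Legendre integration formula gives $V=D+V^0$, where $V^0$ has entries only between modes of degree $0$. The matrix $D$ is antisymmetric and block diagonal in $j$, with nonzero entries
$$D_{k,k-1}=-D_{k-1,k}=h\beta_k,\qquad \beta_k=\frac1{2\sqrt{4k^2-1}},\qquad \sum_{k>K}\beta_k^2=\frac1{8(2K+1)}.$$
Since $(B^{-1}w)(t)=w(t)-A\int_0^te^{-A(t-t')}w(t')\,dt'$, we have $\|B^{-1}\|\le1+T$ for passive $A$. If also $A+A^\intercal\succeq I/2$, then $\|B^{-1}\|\le5$.

Until Section VI we take $m=\lceil10T\rceil$. The diagonal block $E$ of $V$ then has $\|E\|\le h(\frac12+2\beta_1)\le\frac18$. With $x_j=x(jh)$ and $\xi_j=(\xi_{j,k})_k$, Eq. (S1) is the recursion
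$$\xi_j=(I+A\otimes E)^{-1}\big(w_j-\sqrt h\,Ax_{j-1}\otimes e_0\big),\qquad x_j=x_{j-1}+\sqrt h\,\xi_{j,0}.\tag{S2}$$

*Truncation.* Obtain $B'$ from $B$ by setting $\beta_k=0$ for $k>N$. Then $B'\xi=(I+(B'-B)B^{-1})w$ and $\|B'-B\|_F^2\le dm/N$. By (F1), the laws of $\xi$ and $B'^{-1}w$ are within TV distance $\eta$ once $N$ exceeds a fixed polynomial in $dT/\eta$. In the truncated law, modes of degree above $N$ are independent standard noise and need no access to $A$. Sections IV and V work with this law and omit those modes.

*Stability.* The grid values satisfy $x_j=e^{-hA}x_{j-1}+\text{noise}$, where the noise is independent, centered and Gaussian, and $\|e^{-hA}\|\le1$. Suppose the one-step matrix and noise covariance are changed by $O(L2^{-L})$ in operator norm. Iterating the covariance recursion $m$ times shows that the new grid values obey
$$\mathbb E|x_j|^2\le\mathbb E|x(jh)|^2+1\le dT+1.\tag{S3}$$
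This applies if $E$ is replaced by a matrix of norm at most $1/8$ with the same first $L$ rows. Indeed, the Neumann series for $\xi_{j,0}$ in (S2) is then unchanged through order $L$.

## III. Gaussian Vectors from Noisy Iterations

**Lemma 1.** Let $P=I+\Delta$ be symmetric with $\|\Delta\|\le\frac12$. Set $y_0=0$ and
$$y_{i+1}=-\Delta y_i+b+\zeta_i,\qquad \bar y_i=\tfrac12(y_i+y_{i-1}),$$
with independent noises $\zeta_i$. Consider the following outputs.

(i) If $\zeta_i\sim\mathcal N[0,2I]$, output $\bar y_L$.

(ii) If $\zeta_i\sim\mathcal N[0,2I+2P]$, output $\sum_{i=0}^{L-1}2^{-i-1}\bar y_{L-i}$.

In both cases the output is Gaussian. Its mean is within $CL2^{-L}|b|$ of $P^{-1}b$, and its covariance is within $CL2^{-L}$ of $P^{-1}$ in operator norm.

Part (i) is the known exactness of the Leimkuhler–Matthews scheme for Gaussians [16].

*Proof.* First take the stationary two-sided sequence and extend the sum in (ii) to infinity. The mean is then $P^{-1}b$. Diagonalizing $\Delta$ gives independent scalar chains, each with multiplier $z=1-P$, noise variance $q$ and stationary variance $\theta=q/(1-z^2)$. The midpoints have variance $\theta(1+z)/2=q/(2P)$, which equals $1/P$ in case (i).

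At lag $i\ge1$ the midpoints have covariance $\theta z^{i-1}(1+z)^2/4$. The weights in (ii) have autocorrelation $2^{-|i|}/3$. The variance in (ii) is therefore
$$\frac13\left[\frac{\theta(1+z)}2+\frac{\theta(1+z)^2}{2(2-z)}\right]=\frac{q}{2(1-z)(2-z)}=\frac1P,$$
because $q=2(2-z)$.

Finally, drive the finite and stationary sequences with the same noise. At time $i\ge0$ they differ by $(-\Delta)^i$ times the stationary value at time $0$. So the outputs differ by a linear combination of stationary values whose coefficient norms sum to $O(L2^{-L})$. ∎

## IV. Computing Functions

We deform the device's record continuously into one that few noisy products can generate. Along the way, the law of posterior samples hardly changes.

### A. Trading many weak modes for a few strong ones

Set $\rho=1/(24L)$, $R=6L^2$ and $\gamma=\rho^2/(R+1)$. Let $K=O(L^4)$ be the least even integer above $6/\gamma$, and take $N>K$.

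For $s\in[0,1]$, define $V_s$ from the truncated $V$ in two steps. First multiply $\beta_k$ by $s$ for $K<k\le N$. Then append to each interval $R$ uncoupled *auxiliary blocks*
$$\sqrt{\lambda_i(s)}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad i=1,\dots,R.$$
*Experiment $s$* observes $\xi=(I+A\otimes V_s)^{-1}w$. Experiment $1$ contains the device's truncated record. In experiment $0$, all modes of degree above $K$ are pure noise.

Let $F=F_s$ be $V_s$ with the rows and columns of degree below $K/2$ set to zero. It is antisymmetric. In this section a dot denotes $d/ds$, so $\dot V_s=\dot F$.

**Lemma 2.** There are smooth functions $\lambda_i:[0,1]\to(0,\rho^2)$, independent of $A$, such that $\|F\|\le\rho$, $\|\dot F\|\le1$ and
$$\operatorname{tr}(F^a\dot F)=0\qquad(0\le a\le2L+1).\tag{S4}$$

*Proof.* For even $a$ the trace vanishes by antisymmetry. Let $H$ be the Legendre part of $F$ on one interval. The remaining conditions say that
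$$\sum_{i=1}^R\dot\lambda_i\,p(\lambda_i)=\operatorname{tr}\big(p(-H^2)H\dot H\big)\tag{S5}$$
for every polynomial $p$ of degree at most $L$. We have $\|H\|\le\rho$ and $\|H\|_F^2,\|\dot H\|_F^2\le1/K$. So the right side has modulus at most $\|p\|_\infty/K$, where $\|p\|_\infty$ is the maximum of $|p|$ on $[0,\rho^2]$.

Start from $\lambda_i(1)=i\gamma$ and consider the box $|\lambda_i-i\gamma|\le\gamma/3$. In this box, every point of $[0,\rho^2]$ lies within $4\gamma/3$ of some $\lambda_i$. Markov's inequality $\|p'\|_\infty\le2L^2\rho^{-2}\|p\|_\infty$ then gives
$$\|p\|_\infty\le2\max_i|p(\lambda_i)|.$$
By Hahn–Banach, the linear system (S5) has a solution with $\sum_i|\dot\lambda_i|\le2/K$.

The solution of least Euclidean norm therefore has $|\dot\lambda_i|\le2/K<\gamma/3$. It is smooth in $(s,\lambda)$, since the Vandermonde system has full rank. This defines an ODE whose solution stays in the box for all $s\in[0,1]$. The norm bounds follow from $2\gamma/3\le\lambda_i<\rho^2$ and $|\dot\lambda_i|<\gamma/3$. ∎

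### B. Invariance of posterior samples

Fix a finitely supported prior $\pi$ on passive matrices. Let $p_A$ be the density of $\xi$ in experiment $s$, and let $p=\sum_A\pi_Ap_A$. Draw $\xi\sim p$, and then draw *replicas* $A_1,A_2,\dots$ independently from the posterior. Each pair $(A_a,\xi)$ has the law of the true matrix and its record.

**Lemma 3.** For $r\le L$, the laws of $(A_1,\dots,A_r)$ in experiments $0$ and $1$ are within TV distance $\eta$, whatever the prior.

*Proof.* Write the precision matrix of $p_A$ as
$$I+\Delta_A=(I+A\otimes V_s)^\intercal(I+A\otimes V_s).$$
The joint density of $\xi$ and $q$ replicas is
$$p(\xi)^{1-q}\prod_{a\le q}\pi_{A_a}p_{A_a}(\xi).\tag{S6}$$
It has Gaussian decay, and its logarithmic derivatives grow polynomially. This justifies the differentiation and integration by parts below. Any first derivative of $\log p$ is the posterior mean of the same derivative of $\log p_A$, so it can be represented by one more replica.

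*Step 1: the derivative in $s$.* Let $|g(A_1,\dots,A_r)|\le1$. By (S6),
$$\frac d{ds}\mathbb E\,g=\mathbb E\Big[g\Big(\sum_{a\le r}\chi_{A_a}-(r-1)\chi_{A_{r+1}}\Big)\Big],\qquad \chi_A=\tfrac12\big(c_A-\xi^\intercal\dot\Delta_A\xi\big),$$
where $c_A$ is the mean of $\xi^\intercal\dot\Delta_A\xi$ under $p_A$. Given $A_a$, the record has density $p_{A_a}$. Hence
$$\mathbb E[g\,c_{A_a}]=\mathbb E\big[\mathbb E(g\mid A_a)\,\xi^\intercal\dot\Delta_{A_a}\xi\big].$$
The derivative is thus a linear combination, with total absolute weight $2r-1$, of terms $\mathbb E\,\xi^\intercal Q_0\xi$. Here $Q_0=g'\dot\Delta_{A_a}$, and $g'$ is a function of $A_1,\dots,A_{r+1}$ with $|g'|\le1$.

*Step 2: integration by parts.* Let the matrix $Q$ depend only on $A_1,\dots,A_q$. The $\xi$-gradient of the logarithm of (S6) is the conditional mean of $-(I+\Gamma_q)\xi$, where
$$\Gamma_q=\sum_{a\le q}\Delta_{A_a}-(q-1)\Delta_{A_{q+1}}.$$
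Integrating by parts against the vector field $Q\xi$ gives
$$\mathbb E\,\xi^\intercal Q\xi=\mathbb E\operatorname{tr}Q-\mathbb E\,\xi^\intercal\Gamma_qQ\xi.\tag{S7}$$
We apply this $L$ times, with $Q_{i+1}=\Gamma_{r+1+i}Q_i$.

*Step 3: the traces vanish.* On vectors supported on auxiliary modes and degrees at least $K/2+2$, the matrix $\Delta_A$ acts as
$$(A-A^\intercal)\otimes F-A^\intercal A\otimes F^2.\tag{S8}$$
This operator has norm at most $3\rho$ and lowers the degree by at most two. Also,
$$\dot\Delta_A=(A-A^\intercal)\otimes\dot F-A^\intercal A\otimes(F\dot F+\dot FF).$$
This has norm at most $3$, and its range lies in the auxiliary modes and degrees at least $K-1$.

Since $K\ge4L+6$, formula (S8) applies in all $L$ steps. So $Q_i$ is a sum of terms $X\otimes F^a\dot FF^{a'}$ with $a+a'\le2i+1$. By (S4), $\operatorname{tr}Q_i=0$.

*Step 4: the remainder.* All the indices $q$ are at most $2L$. Hence $\|Q_{i+1}\|\le4L\cdot3\rho\,\|Q_i\|=\|Q_i\|/2$, and (S7) gives
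$$|\mathbb E\,\xi^\intercal Q_0\xi|=|\mathbb E\,\xi^\intercal Q_L\xi|\le3\cdot2^{-L}\,\mathbb E|\xi|^2.$$
By (S2) and (S3), $\mathbb E|\xi|^2\le Cmd(N+R+T)$. Therefore $|d\,\mathbb Eg/ds|\le\eta$, and we integrate over $s$. ∎

### C. Generating experiment 0

Drop the pure-noise modes. Let $E_0$ be the remaining diagonal block of $V_0$, which has size $K+1+2R$ and norm at most $1/8$. Put
$$B_0=I+A\otimes E_0,\qquad P=B_0^\intercal B_0,\qquad a_j=-\sqrt h\,Ax_{j-1}\otimes e_0.$$
Then $\|P-I\|\le\frac12$. By (S2), given the past we must sample $\xi_j\sim\mathcal N[B_0^{-1}a_j,P^{-1}]$.

Iterate
$$u=B_0y-a_j+\sqrt2\,g,\qquad y\leftarrow y-B_0^\intercal u+\sqrt2\,g',$$
where $g,g'$ are fresh standard Gaussians. The first formula takes one noisy product with $A$ for each column of $(I\otimes E_0)y+\sqrt h\,x_{j-1}\otimes e_0$. The second takes one with $A^\intercal$ for each column of $(I\otimes E_0^\intercal)u$. The multiplier supplies half of each noise variance, and the algorithm adds the rest.

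This is the iteration of Lemma 1(ii) with $b=B_0^\intercal a_j$. By (F1) and (S3), using it on each interval in turn reproduces experiment $0$ within TV distance $\eta$. The cost is
$$2mL(K+1+2R)=O(TL^5)$$
noisy products.

Given $x_{j-1}$, each probe is Gaussian with covariance at most $CI$ and mean of norm at most $C|x_{j-1}|$. By Lemma 1, the bound (S3) also covers the algorithm's own grid values. This proves the stated bound on the probes.

### D. Proof of Theorem 1

Fix a finitely supported prior and regard $A_1$ as the true matrix.

(a) Take $L=\lceil C\ell\rceil$. In experiment $1$, the readout is within $\varepsilon$ of $f(A_1)$ except with probability $\delta+\eta$. The same holds for $f(A_2)$, because $(A_2,\xi)$ and $(A_1,\xi)$ have the same law. Hence
$$\Pr\big[\|f(A_1)-f(A_2)\|>2\varepsilon\big]\le2\delta+2\eta.$$
By Lemma 3, the rule that outputs $f(A_2)$ has Bayes risk at most $2\delta+3\eta$ in experiment $0$.

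Apply (F3) on the one-point compactification of the target space. The loss is the indicator of the complement of a compact ball, so it is lower semicontinuous. We obtain one rule for experiment $0$ with this risk bound for every $A\in\mathcal A$. Section IV C supplies its input.

(b) Take $r=\lceil C\nu/\eta^2\rceil+1$ and $L=\lceil C\ell\rceil+r$. Output the answer that is acceptable for the largest number of $A_2,\dots,A_r$, breaking ties in a fixed order.

By Hoeffding's inequality and a union bound over answers, the expected largest difference between an empirical frequency and its posterior probability is $O(\sqrt{\nu/r})$. So in experiment $1$ this rule succeeds, on average over the prior, at least as often as the readout, up to $O(\eta)$. Its success depends only on $(A_1,\dots,A_r)$, so Lemma 3 transfers the bound to experiment $0$. Apply (F3), with $\psi(A)$ equal to the readout's failure probability plus $O(\eta)$, and then Section IV C. ∎

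## V. Simulating the Trajectory

### A. Entropy production

Suppose $\|A\|\le1$ and $A+A^\intercal\succeq I/2$. The steady-state covariance solves $A\Sigma+\Sigma A^\intercal=I$ and has eigenvalues $s_i\in[\frac12,2]$. The entropy production rate is twice the mean squared current velocity,
$$\sigma(A)=2\big\|(A-\tfrac12\Sigma^{-1})\Sigma^{1/2}\big\|_F^2.$$
The matrix $\Omega=A\Sigma-\frac12I$ is antisymmetric, and $2J=\Omega\Sigma^{-1}+\Sigma^{-1}\Omega$. In the eigenbasis of $\Sigma$ this gives
$$\sigma(A)=\sum_{i,j}\frac{4J_{ij}^2}{s_i^{-1}+s_j^{-1}},\qquad\text{so}\qquad\|J\|_F^2\le\sigma(A)\le4\|J\|_F^2.\tag{S9}$$

### B. The thermostat

**Lemma 4.** Let $M\in\mathbb R^{d\times n}$ satisfy a known bound $\|M\|\le\mu$, with $\mu>0$, and let $L\ge C\log(2dn(1+\mu))$. Then $O(L(1+\mu\sqrt{n+L}))$ exact products with $M$ and $M^\intercal$ suffice to sample $\mathcal N[M,I]$ within TV distance $2^{-L/4}$.

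*Proof.* Let $\varrho=2\sqrt n+\sqrt{2L}$ and divide $[0,1]$ into $\lceil10\mu\varrho\rceil$ equal steps. We start from $\mathcal N[0,I]$. A step from $t_0$ to $t_1$ turns a sample $Y\sim\mathcal N[t_0M,I]$ into an approximate sample of $\mathcal N[t_1M,I]$. It draws a fresh $v\sim\mathcal N[0,I_n]$ and follows Eq. (4).

*Invariance.* In terms of $G=Y-tM$, the flow is
$$\dot G=M(vv^\intercal-I),\qquad\dot v=-M^\intercal Gv.$$
Its divergence is $-\operatorname{tr}(M^\intercal G)$. Moreover,
$$\frac12\frac d{dt}\big(\|G\|_F^2+|v|^2\big)=v^\intercal G^\intercal Mv-\operatorname{tr}(M^\intercal G)-v^\intercal M^\intercal Gv=-\operatorname{tr}(M^\intercal G).$$
The two agree. By Liouville's formula, the flow preserves standard Gaussian measure wherever it is defined.

*Analyticity.* By (F2), except with probability $2e^{-L}$, at time $t_0$ we have $|v|\le\varrho$ and $\|M^\intercal G\|\le\mu\varrho$. Call this the good event. Set $U=M^\intercal G/(\mu\varrho)$, $u=v/\varrho$ and $\tau=\mu\varrho(t-t_0)$. Then
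$$\frac{dU}{d\tau}=\frac{M^\intercal M}{\mu^2}\big(uu^\intercal-\varrho^{-2}I\big),\qquad\frac{du}{d\tau}=-Uu.$$
On the complex ball $\max(\|U\|,|u|)\le2$, this polynomial vector field has norm at most $5$. By Cauchy's existence theorem, on the good event the solution is holomorphic and stays in that ball for $|\tau|<1/5$. Integrating $\dot Y$ shows that $\|Y(t)-Y(t_0)\|_F\le\varrho$ there.

One step has $\tau\le1/10$. So the Taylor polynomial of $Y$ of degree $L$ has Frobenius error at most $\varrho2^{-L}$ at $t_1$.

*Cost.* The Taylor coefficients at $t_0$ satisfy, with $v_{-1}=0$,
$$(i+1)Y_{i+1}=\sum_{a\le i}(Mv_a)v_{i-a}^\intercal,$$
$$(i+1)v_{i+1}=-M^\intercal\Big(\sum_{a\le i}Y_av_{i-a}-t_0Mv_i-Mv_{i-1}\Big).$$
Each order takes two new products.

*Error.* The step outputs the Taylor polynomial plus independent $\mathcal N[0,2^{-L}I]$ noise. The exact flow maps Gaussian measure restricted to the good event to Gaussian measure restricted to its image. Its endpoint, defined arbitrarily off that event, is therefore within TV distance $2e^{-L}$ of $\mathcal N[t_1M,I]$.

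Given the added noise, replacing the endpoint by the Taylor polynomial costs at most $\varrho2^{-L/2}$ in TV on the good event. The added noise itself costs $C2^{-L}\sqrt{dn}$ by (F1). Summing over the steps proves the lemma. ∎

### C. Proof of the upper bound

Take $L=\lceil C\log(d/\eta)\rceil$. Since $T\le d$, we have $T\le\mathcal P$.

*Modes of degree zero.* Sample $\xi^0=(\xi_{j,0})_j$ from (S2), cutting the Neumann series at order $L$. Horner's rule does this with $O(L)$ products per interval. By (F1) and (S3), the TV error is at most $\eta$.

*The conditional law.* Let $\Pi$ select the degrees $1,\dots,N$. Given $\xi^0$, these modes have law $\mathcal N[(I+\Delta)^{-1}b,(I+\Delta)^{-1}]$, where, with $D$ truncated as in $B'$,
$$\Delta=2J\otimes\Pi D\Pi^\intercal+A^\intercal A\otimes\Pi D^\intercal D\Pi^\intercal,\qquad b=-\Pi B'^\intercal B'\xi^0.$$
Here $\|\Delta\|\le\frac12$, and $\Delta$ changes degrees by at most two. The vector $b$ is supported on degrees at most $2$ and costs $O(m)$ products.

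We run Lemma 1(i). Each of its $L$ iterations must sample $-\Delta y+b+\sqrt2\,g$, whose columns are independent given $y$. Set
$$K_0=\lceil\mathcal P/T\rceil+2L+2.$$
Columns of degree at most $K_0$ are computed directly, with $O(mK_0)=O(L\mathcal P)$ products.

*High degrees.* Split the other columns into $O(L)$ blocks $K<k\le2K$, for $K=K_0,2K_0,4K_0,\dots$. Each block includes all intervals and so has at most $mK$ columns. Let $M$ be the corresponding block of $-\Delta y/\sqrt2$. Then
$$M=Jy'X_1+A^\intercal Ay'X_2,\qquad\|X_1\|\le C/K,\qquad\|X_2\|\le C/K^2,$$
where $X_1,X_2$ are known and $y'$ consists of the columns of $y$ with $K-1\le k\le2K+2$. A product with $M$ or $M^\intercal$ thus costs four products with $A$ or $A^\intercal$.

Consider the ideal iteration, conditional on $\xi^0$. The mean of $y_i$ is supported on degrees at most $2i\le2L$, and its covariance is at most $\frac83I$. So $y'$ is centered. By (F2) and (S9), except with probability $2e^{-L}$,
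$$\|M\|\le\mu:=C\left(\frac{\sqrt\sigma+\sqrt{mK}}K+\frac{\sqrt d}{K^2}\right).$$
Lemma 4 samples this block using
$$O\Big(L\big(m+\sqrt{\sigma m/K}+\sqrt{dm/K^3}\big)\Big)=O(L\mathcal P)$$
products. The last equality uses $m=O(T)$ and $K\ge\mathcal P/T=(d/T)^{1/5}+(\sigma/T)^{1/3}$.

There are $L$ iterations of $O(L)$ blocks each, so the total cost is $O(L^3\mathcal P)$. The algorithm can be coupled to agree with the ideal iteration except with probability $O(L^22^{-L/4})$. Finally, $\mathbb E|b|$ is polynomially bounded, so Lemma 1 and (F1) bound the error of the ideal iteration by $\eta$. ∎

## VI. Negative Subspaces

### A. Proof of Theorem 3(a)

We use the standard conditioning argument for Gaussian matrices [17]. After fewer than $n$ probes, an $n$-dimensional output contains a unit vector $v$ orthogonal to all of them. It can be chosen as a function of the algorithm's seed and answers.

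The matrix $S$ is an isotropic Gaussian vector in the space of symmetric matrices. A probe $u$ reveals only its inner products with the matrices $uz^\intercal+zu^\intercal$. By induction on the probes, the component of $S$ orthogonal to all these matrices remains centered and isotropic given the seed and answers. The matrix $vv^\intercal$ lies in that orthogonal complement. Hence $v^\intercal Sv$ is negative with conditional probability $1/2$. ∎

### B. Proof of Theorem 3(b)

For large $d'$, standard estimates for Wigner matrices show that, with probability at least $0.99$,
$$\|S\|\le\tfrac14,\qquad\operatorname{tr}S^2\ge d'/200,\qquad|\operatorname{tr}S|\le\sqrt{d'}.\tag{S10}$$
Fix such an $S$. Both matrices in Eq. (3) then satisfy $\|A\|\le1$ and $A+A^\intercal\succeq I/2$, so $\|B^{-1}\|\le5$.

Use the untruncated representation (S1) with $m=n$ intervals of length $h=T/n\le1$. Let $\Pi$ now select degrees $3$ and $4$. Then $\Pi V^i=\Pi D^i$ for $i\le3$, and $\|D\|\le h$. Expanding $B^{-1}$ with a third-order remainder gives
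$$\Pi B^{-1}=\Pi\,(I-A\otimes D+A^2\otimes D^2)+O(h^3)\tag{S11}$$
in operator norm, uniformly in $n$ and $d'$. We define a readout $Y\in\mathbb R^{d'\times n}$ with one column per interval.

*Detailed balance.* For $A_{\rm eq}$, take $Y_j=\xi_{j,3}$ and set $p=2$. By (S11), the covariance operator of $Y$ is
$$\big(I-h^2(\beta_3^2+\beta_4^2)A_{\rm eq}^2\big)\otimes I+O(h^3).$$
Also, $\operatorname{tr}(SA_{\rm eq}^2)=\frac14\operatorname{tr}S+\operatorname{tr}S^2+\operatorname{tr}S^3\ge\frac34\operatorname{tr}S^2-\frac14\sqrt{d'}$.

*Broken detailed balance.* For $A_{\rm neq}$, split each mode into halves, $\xi=(\xi',\xi'')$. Take $Y_j=(\xi'_{j,4}+\xi''_{j,3})/\sqrt2$ and set $p=1$. By (S11), the selected modes have covariance $I-2J\otimes\Pi D\Pi^\intercal+O(h^2)$. So the covariance operator of $Y$ is
$$(I-2h\beta_4S)\otimes I+O(h^2).$$

In both cases (S10) gives
$$\mathbb E\,Y^\intercal SY\preceq\big(C\sqrt{d'}-c\,h^pd'+Ch^{p+1}d'\big)I.\tag{S12}$$

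*Fluctuations.* Suppose $n\le d'$. For a unit vector $a\in\mathbb R^n$, the vector $Ya$ is centered Gaussian with covariance at most $25I$. By Bernstein's inequality, $(Ya)^\intercal S(Ya)$ is within $C\sqrt{nd'}$ of its mean except with probability $2e^{-4n}$. A $\frac14$-net of size $9^n$ [18] then gives
$$\|Y^\intercal SY-\mathbb E\,Y^\intercal SY\|\le2C\sqrt{nd'}\tag{S13}$$
except with probability $2e^{-n}$.

*Choice of $n$.* Put $n=\lfloor c_1T(d'/T)^{1/(2p+1)}\rfloor$, so that $h^{2p}d'/n\ge c_1^{-(2p+1)}$. First choose $c_1$ so small that $c\,h^pd'$ dominates both $C\sqrt{d'}$ and the bound in (S13). Then require $d'/T$ to exceed a large constant. This makes $h$ small enough to absorb the last term of (S12), and ensures $10\le n\le d'$.

Now $Y^\intercal SY\prec0$ with conditional probability at least $0.99$. On this event the columns of $Y$ span an $n$-dimensional negative subspace. ∎

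### C. Proof of the lower bound in Theorem 2

Suppose one of the matrices (3), padded with $\frac12I$ to size $d$, lies in $\mathcal A_\sigma$ whenever (S10) holds. Apply the readout above to a simulator's output. It finds an $n$-dimensional negative subspace with probability at least $0.99\,(0.99-\frac14)>\frac12$. Each product with $A$ or $A^\intercal$ costs at most two with $S$, so Theorem 3(a) gives $\mathcal Q\ge n/2$.

For the first term of $\mathcal P$, use $A_{\rm eq}$ with $d'=d$. It produces no entropy. If $T\le cd$, we get $\mathcal Q=\Omega(T^{4/5}d^{1/5})$. If $cd<T\le d$, keeping only the first $cd$ time units gives $\mathcal Q=\Omega(d)$, which has the same order.

For the second term, use $A_{\rm neq}$ with $d'=\lfloor\min(\sigma,d/2)\rfloor\ge\sigma/8-1$. By (S9) and (S10), its entropy production rate is at most $8\operatorname{tr}S^2\le d'/2\le\sigma$. If $T\le cd'$, we get $\mathcal Q=\Omega(T^{2/3}\sigma^{1/3})$. Otherwise $\sigma=O(T)$, so this term is $O(T)$ and the first term already covers it. ∎

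## VII. Correlated Noise

Let $A$ be symmetric with $I/4\preceq A\preceq I$. Consider the exponentiation device of Ref. [1], started at zero and observed through white noise:
$$dx=-Ax\,dt+\sqrt{2A}\,dW,\qquad dy=x\,dt+dW'.$$
Put $\tilde x=(2A)^{-1/2}x$ and $d\tilde y=dy-\tilde y\,dt$, with $y(0)=\tilde y(0)=0$. The path $\tilde y$ determines $y$. The pair $(\tilde x,\tilde y)$ obeys Eq. (1) with the matrix
$$\mathbf A=\begin{pmatrix}A&0\\-\sqrt{2A}&I\end{pmatrix}.$$
We have $\|\mathbf A\|\le3$ and $\mathbf A+\mathbf A^\intercal\succeq0$. After a Brownian rescaling of time by a factor of $3$, Theorem 1 applies.

By (F1) and the bound on the probes, each noisy product with $\mathbf A$ can be emulated with negligible TV error using $O(L)$ exact products with $A$, through the binomial series for $\sqrt{2A}$. So the guarantee of Theorem 1(a) holds for every readout of $y$, with $O(T\ell^6)$ exact products with $A$.
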